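# A short proof of a corrected scalarization theorem for ε-proper efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** Sayadi-bander, Pourkarimi, Kasimbeyli and Basirzadeh stated a characterization of ε-properly efficient points by functionals $\langle \ell,\cdot\rangle+\alpha\|\cdot\|$. We prove its sufficiency part in a few lines, without convexity or compactness. Its necessity part is false for a prescribed norm, as a four-point example in the Euclidean plane shows. For closed convex coradiant sets with a compact base and not containing the origin, we prove that necessity holds when the norm may be chosen together with $(\ell,\alpha)$. No separation hypothesis is then needed, ε is unchanged, and the proof uses only a nearest pair of points of two compact convex sets. Among these coradiant sets, in dimension at least two, the Euclidean norm works for every problem only in the case of half-lines.

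**Keywords** Multiobjective optimization · ε-Proper efficiency · Coradiant set · Bishop–Phelps functional · Scalarization

## 1 Introduction

A multiobjective problem is commonly solved through a family of scalar problems, and one then needs to know which solutions the family detects [2]. The same question arises for approximate solutions, which go back to Kutateladze [9]. Gutiérrez, Jiménez and Novo [6] brought many notions of approximate solution into one framework by means of coradiant sets.

Kasimbeyli [8] separated cones by functionals of the type used by Bishop and Phelps [1], and applied this to proper efficiency in nonconvex problems. Sayadi-bander et al. [11] adapted his approach to coradiant sets. Their main result characterizes ε-properly efficient points. It consists of a necessary condition [11, Theorem 6] and a sufficient condition [11, Theorem 7], the first of which rests on a separation theorem quoted without proof.

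The closest later work is by García-Castaño and Melguizo-Padial. In [3] they note that the quoted separation theorem has unresolved difficulties. They derive a replacement in normed spaces from a cone separation theorem and apply it to optimality conditions. The replacement keeps a separation hypothesis and rescales one of the two sets. In [5, Theorem 4.3] they separate a compact set from a closed radiant set by a maximum of finitely many functionals. Superlinear separation of points from such sets is due to Zaffaroni [12].

The characterization in [11] cannot be proved in full as stated, because its necessary condition is false (Example 1). We prove the sufficient condition at full strength and under fewer assumptions (Theorem 3). We prove the necessary condition, for closed convex coradiant sets with a compact base, with one change: the norm is chosen rather than prescribed (Theorem 2). In return, the separation hypothesis is dropped. These proofs use no norm bases, coradiant neighborhoods or nonlinear cone separation theorems. The idea of adapting the norm comes from Petschke [10], who represented convex cones with a closed bounded base as Bishop–Phelps cones.

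Section 2 fixes the notation, and Sect. 3 constructs the separating functional. Section 4 proves the corrected characterization and then examines what holds for a prescribed norm. Section 5 concludes. The characterization itself needs only Theorems 1–3 and Lemma 1.

## 2 Preliminaries

Let $A\subseteq\mathbb R^p$ be the image of the feasible set of a multiobjective minimization problem. Nothing is assumed about $A$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm, and $\mathbb B$ for the closed unit ball of $\|\cdot\|$. The numbers $\varepsilon,\lambda>0$ are given.

**Definition 1** A set $C\subseteq\mathbb R^p$ is *coradiant* if $tC\subseteq C$ for all $t\ge1$. A set $B$ is a *base* of $C$ if
$$C=\operatorname{corad}(B):=\{tb: t\ge1,\ b\in B\}.$$
We put $C(\varepsilon)=\varepsilon C$ and $C(0)=\bigcup_{s>0}sC$.

As in [11], $C$ always denotes a nonempty closed coradiant set with $0\notin C$.

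**Definition 2** [11] A point $\bar y\in A$ is *ε-properly efficient* with respect to $C$ if some coradiant set $K$ satisfies
$$C\subseteq \operatorname{int}K,\qquad (\bar y-K(\varepsilon))\cap A=\emptyset. \tag{1}$$

Since $\bar y\in A$, condition (1) forces $0\notin K$.

For $\ell\in\mathbb R^p$ and $\alpha\ge0$, the function
$$h(z)=\langle\ell,z\rangle-\alpha\|z\|$$
is called a *Bishop–Phelps (BP) functional* of the norm $\|\cdot\|$. It is continuous, concave and positively homogeneous.

The set $C^{a\#}_\lambda(\varepsilon)$ consists of the pairs $(\ell,\alpha)$ with $h>\lambda$ on $C(\varepsilon)$, and $C^{a*}_\lambda(\varepsilon)$ consists of those with $h\ge\lambda$ there. Both sets depend on the norm. The further requirement in [11] that $\langle\ell,\cdot\rangle>0$ on $C(\varepsilon)$ is automatic.

The scalar condition under study is:
$$\text{there is }(\ell,\alpha)\in C^{a\#}_\lambda(\varepsilon)\text{ with }\ \inf_{y\in A}\big\{\langle\ell,y-\bar y\rangle+\alpha\|y-\bar y\|\big\}>-\lambda. \tag{2}$$
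The expression in braces equals $-h(\bar y-y)$.

## 3 Separation of coradiant sets

The following theorem is the main step. Each point outside $K$ is separated from $C$ by a linear functional, and a single norm is built from all of these functionals.

**Theorem 1** *Let $C$ be convex with a compact base, and let $K$ be a coradiant set with $C\subseteq\operatorname{int}K$ and $0\notin K$. Then there are a norm $\|\cdot\|$ and a vector $\ell$ such that $h=\langle\ell,\cdot\rangle-\|\cdot\|$ satisfies*
$$\sup_{z\notin K}h(z)<\inf_{c\in C}h(c). \tag{3}$$

*Proof* Let $B$ be the convex hull of a compact base. It is again a compact base of $C$. Let $\delta>0$ be the Euclidean distance from $B$ to the complement of $K$, and let $R=\max_{b\in B}|b|$.

Take $z\notin K$. The segment $[0,z]$ misses $K$, because $K$ is coradiant and $0\notin K$. Choose a nearest pair $b_0\in B$, $x_0\in[0,z]$, and put $u=(b_0-x_0)/|b_0-x_0|$ and $m=\langle u,b_0\rangle$. By convexity, $\langle u,\cdot\rangle\ge m$ on $B$ and $\langle u,\cdot\rangle\le m-\delta$ on $[0,z]$. In particular $\delta\le m\le R$, so $v_z:=u/m$ satisfies
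$$|v_z|\le1/\delta,\qquad \langle v_z,\cdot\rangle\ge1\ \text{ on }B,\qquad \langle v_z,z\rangle\le1-\delta/R.$$

Using the vector $v_0$ obtained for $z=0$, define
$$V=\{v: |v|\le 2/\delta,\ \langle v,\cdot\rangle\ge1\text{ on }B\},\qquad \ell=\frac{2R}{\delta}\,v_0,\qquad \|y\|=\max_{v\in V}|\langle\ell-v,y\rangle|.$$
This is a norm, since $V$ is compact and has the interior point $\frac32v_0$.

For $b\in B$ and $v\in V$ we have $\langle\ell,b\rangle\ge2R/\delta\ge\langle v,b\rangle$. Hence $h(b)=\min_{v\in V}\langle v,b\rangle\ge1$, and so $h\ge1$ on $C$. For $z\notin K$ we have $v_z\in V$, and therefore
$$h(z)\le\langle\ell,z\rangle-\langle\ell-v_z,z\rangle=\langle v_z,z\rangle\le1-\delta/R.\qquad\square$$

The rest of this section concerns a prescribed norm and is not needed for the characterization. The section $C_t=\{y\in C:\|y\|=t\}$ is called a *norm base* if every point of $C$ is a positive multiple of a point of $C_t$.

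**Definition 3** [11] Let $C$ and $D$ be closed coradiant sets with bounded bases and with norm bases $C_t$ and $D_t$. They have the *separation property* if the closed convex hulls of $C_t$ and $(D_t\cap\operatorname{bd}D)\cup\{0\}$ are disjoint.

This property gives (3) after a dilation of $C$. The next result is a finite-dimensional variant of [3, Theorem 4.1]. Its proof follows Kasimbeyli's idea of separating on a sphere [8].

**Proposition 1** *Let $C$ have a compact base, and let $C$ and $D\supseteq C$ have the separation property for a given norm. Then some BP functional $h$ of that norm satisfies $\inf_Ch>0$ and is bounded above outside $D$.*

*Proof* Separate the two compact hulls strictly, so that $\langle\ell,\cdot\rangle>\alpha t$ on the first and $\langle\ell,\cdot\rangle<\alpha t$ on the second. The second contains $0$, so $\alpha>0$. The corresponding $h$ is positive on $C_t$, hence on the compact base of $C$. Thus $\inf_Ch>0$.

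The set $\{y:\|y\|=t,\ h(y)>0\}$ is connected, being the radial projection of the convex set $\{h>0\}$. It meets $D$ and misses $\operatorname{bd}D$, so it lies in $D$. Consequently $h(z)>0$ and $\|z\|\ge t$ imply $z\in D$. Outside $D$ we therefore have $h\le\max_{t\mathbb B}h$. □

## 4 Scalarization

Passing from separation to scalarization only requires a normalization.

**Lemma 1** *Let $\bar y\in A$ and let $K$ satisfy (1). If a BP functional $h$ satisfies (3), then (2) holds for the same norm.*

*Proof* Choose $\mu$ strictly between the two sides of (3). Since $0\notin K$, we have $\mu>0$. The BP functional $\lambda h/(\varepsilon\mu)$ exceeds $\lambda$ on $C(\varepsilon)$, and its supremum outside $K(\varepsilon)$ is less than $\lambda$. By (1), the set $\bar y-A$ lies outside $K(\varepsilon)$. □

The corrected necessary condition follows.

**Theorem 2** *Let $C$ be convex with a compact base. If $\bar y$ is an ε-properly efficient point of $A$, then (2) holds for some norm on $\mathbb R^p$.*

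*Proof* Apply Theorem 1 to the set $K$ in (1), and then apply Lemma 1. □

The next theorem contains [11, Theorem 7], in which $C$ is also assumed to be convex with a compact minimal base. Its proof is the familiar level-set argument for proper efficiency in the sense of Henig [7], and we claim no novelty for that device.

**Theorem 3** *Fix any norm, and let $\bar y\in A$ and $(\ell,\alpha)\in C^{a\#}_\lambda(\varepsilon)$. If*
$$\langle\ell,y-\bar y\rangle+\alpha\|y-\bar y\|\ge-\lambda\quad\text{for all }y\in A, \tag{4}$$
*then $\bar y$ is ε-properly efficient.*

*Proof* The set $K=\{z:h(\varepsilon z)>\lambda\}$ is open and coradiant, and it contains $C$. By (4), every $y\in A$ satisfies $h(\bar y-y)\le\lambda$, that is, $\bar y-y\notin K(\varepsilon)$. □

Theorems 2 and 3 together give the characterization.

**Corollary 1** *Let $C$ be convex with a compact base. A point $\bar y\in A$ is ε-properly efficient if and only if (2) holds for some norm on $\mathbb R^p$.*

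*Remark 1* Theorem 3 also strengthens [11, Theorem 5]. Let $(\ell,\alpha)\in C^{a*}_\lambda(\varepsilon)$ and $T=\langle\ell,\cdot\rangle+\alpha\|\cdot\|$. Then every $\hat y\in A$ with $T(\hat y)<\inf_AT+\lambda$ is ε-properly efficient.

Indeed, choose $\mu$ with $T(\hat y)-\inf_AT<\mu<\lambda$. Then $(\ell,\alpha)\in C^{a\#}_\mu(\varepsilon)$ and $T(y-\hat y)\ge T(y)-T(\hat y)>-\mu$ on $A$, so Theorem 3 applies. By sublinearity of $T$, this covers the points $\bar y+\theta r\in A$ considered in [11], where $\bar y$ minimizes $T$ on $A$, $r\in C(\varepsilon)$ and $0\le\theta<\lambda/T(r)$.

We now turn to a prescribed norm. For convex $C$ with compact base $B$, the assertion of [11, Theorem 6] is that (2) holds at every ε-properly efficient point, provided that
$$C\text{ and }D_\theta:=\operatorname{corad}(B+\theta\mathbb B)\text{ have the separation property for all }\theta\in(0,1). \tag{5}$$
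The following example refutes this for every $\varepsilon$ and $\lambda$.

*Example 1* In the Euclidean plane, let
$$C=\{y:y_1\ge4,\ 4|y_2|\le3y_1\},\qquad A=-\varepsilon\{(0,0),(3,0),(9,12),(9,-12)\}.$$
The set $C$ is closed, convex and coradiant, with compact minimal base $B=\{4\}\times[-3,3]$. The point $\bar y=0$ is ε-properly efficient, since $K=\{y:y_1>3,\ |y_2|<y_1\}$ satisfies (1).

We check (5). The sets $C$ and $D_\theta$ generate sectors symmetric about the first axis, with half-angles $\varphi<\psi<\pi/2$. If a ray from the origin meets a disc $b+\theta\mathbb B$ with $b\in B$, then the projection of $b$ onto the ray lies in that disc and has norm at most $5$. The same holds for open discs. Hence, for every $t\ge5$, both sets have norm bases of radius $t$, and $\operatorname{bd}D_\theta$ meets the circle of radius $t$ only on the two edges of the larger sector. The two hulls in Definition 3 thus lie in the disjoint half-planes $y_1\ge t\cos\varphi$ and $y_1\le t\cos\psi$.

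Every Euclidean BP functional satisfies
$$6h(4,3)+6h(4,-3)=10h(3,0)+h(9,12)+h(9,-12),$$
because both sides equal $48\ell_1-60\alpha$. If $(\ell,\alpha)\in C^{a\#}_\lambda(\varepsilon)$, the left side exceeds $12\lambda/\varepsilon$. If (4) holds, the right side is at most $12\lambda/\varepsilon$. So (2) fails, even with a non-strict inequality.

*Remark 2* The faulty step in [11] is its inequality (26). It requires $\langle\ell,\cdot\rangle+\alpha\|\cdot\|$ to be negative on $-C(\varepsilon)$ and nonnegative on the boundary of $-D_\theta(\varepsilon)$. However, a segment from the origin to $-C(\varepsilon)$ crosses that boundary at a nonzero point, where the functional is negative by homogeneity.

Under the original hypotheses, the prescribed norm can be kept at the cost of a larger ε. This kind of rescaling is the one used in [3].

**Theorem 4** *Fix a norm, and let $C$ have a compact base satisfying (5). If $\bar y$ is an ε-properly efficient point of $A$, then (2) holds for this norm with some $\varepsilon'\ge\varepsilon$ in place of $\varepsilon$.*

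*Proof* Take $K$ as in (1). By compactness, $D_\theta\subseteq K$ for small $\theta$. Let $h$ be given by Proposition 1 for $D=D_\theta$. For large $\kappa\ge1$, it satisfies (3) with $\kappa C$ in place of $C$. Apply Lemma 1 to $\kappa C$ and put $\varepsilon'=\kappa\varepsilon$. □

To see how general the failure in Example 1 is, we use the following observation.

**Lemma 2** *If $p\ge2$ and $C$ has a compact base, then $C(0)\ne\{h>0\}$ for every BP functional $h$.*

*Proof* By compactness of the base, $C(0)$ is closed in the connected space $\mathbb R^p\setminus\{0\}$. If it equaled the open set $\{h>0\}$, it would be that whole space. This contradicts $h(y)+h(-y)\le0$. □

*Remark 3* The equivalence in [11, Corollary 1] concerns sets $C=\{h\ge\lambda\}$ with a compact base, and uses the same $h$ in (2). By Lemma 2, no such nonempty set exists for $p\ge2$; compare [4, Example 2.9]. For $p=1$ the equivalence fails. Take $\ell=2$, $\alpha=\lambda=1$, $\varepsilon=3$ and $A=\{0,-2\}$. Then $C=[1,\infty)$, and $\bar y=0$ satisfies (1) with $K=(2/3,\infty)$, but the infimum in (2) is $-2$.

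Call a norm *universal* for $C$ if (2) holds in that norm for every set $A$ and every ε-properly efficient point of $A$. Put $q(y)=\max\{s>0:y\in sC\}$ for $y\in C(0)$, and $q(y)=0$ otherwise.

**Theorem 5** *Let $p\ge2$, and let $C$ be convex with a compact base.*

*(a) If a norm is universal for $C$, then both this norm and $q$ are additive on $C(0)$.*

*(b) The Euclidean norm is universal for $C$ if and only if $C$ is a half-line $\{sc:s\ge1\}$.*

*Proof* (a) By compactness of the base, the sets $D_{1/n}$ decrease to $C$, and for large $n$ they miss a fixed ball about the origin. For such $n$, the origin is an ε-properly efficient point of $A=-\varepsilon(\mathbb R^p\setminus D_{1/n})$. After scaling, (2) gives $h_n=\langle\ell_n,\cdot\rangle-\alpha_n\|\cdot\|$ with
$$h_n>1\text{ on }C,\qquad h_n<1\text{ outside }D_{1/n}.$$
The first inequality gives $h_n\ge q$ on $C(0)$. If $s>q(y)$, then $y/s\notin C$, so the second gives $h_n(y)<s$ for large $n$. Thus $h_n\to q$ on $C(0)$, and $\limsup h_n\le0$ elsewhere.

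Suppose that $(\alpha_n)$ is bounded. Since $h_n<1$ on a fixed ball about the origin, $(\ell_n)$ is bounded too. A subsequence of $(h_n)$ then converges to a BP functional $h$ with $\{h>0\}=C(0)$, contrary to Lemma 2. So $(\alpha_n)$ is unbounded.

For $y,y'$ in the convex cone $C(0)$,
$$\alpha_n\big(\|y\|+\|y'\|-\|y+y'\|\big)=h_n(y+y')-h_n(y)-h_n(y')\longrightarrow q(y+y')-q(y)-q(y').$$
The limit is finite, so the bracket on the left is zero. Hence the limit is zero as well.

(b) The Euclidean norm is additive only on vectors with the same direction, so necessity follows from (a).

Conversely, let $C=\{sc:s\ge1\}$, put $e=c/|c|$, and take $K$ as in (1). Choose $r\in(0,|c|)$ with $re\in\operatorname{int}K$. Choose $M>0$ so large that $ru\in K$ for every unit vector $u$ with $\langle e,u\rangle>M/(M+1)$. Put
$$h(z)=(M+1)\langle e,z\rangle-M|z|.$$
Then $h\ge|c|$ on $C$. If $h(z)>r$, then $|z|>r$ and $\langle e,z/|z|\rangle>M/(M+1)$, so $z\in K$. Thus (3) holds, and Lemma 1 applies. □

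*Example 2* Let $C$ be the coradiant hull of the triangle with vertices $(3,0)$, $(0,3)$ and $(1,1)$. Then $q(3,0)=q(0,3)=1$, while $q(3,3)=3$. By Theorem 5(a), no norm is universal for $C$. Hence the norm in Theorem 2 cannot in general be chosen from $C$ alone.

## 5 Conclusion

For a closed convex coradiant set with a compact base and not containing the origin, ε-proper efficiency is equivalent to the scalar condition (2) in a suitable norm. Sufficiency follows by taking a level set, and necessity follows from the explicit norm of Theorem 1.

The necessary condition of [11] is false for a prescribed norm, although under its original hypotheses it holds after enlarging ε. If ε is to be kept, the norm must in general depend on the problem as well as on the coradiant set.
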